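# A SHORT PROOF OF THE TIGHT BOUNDS FOR SUM-UP ROUNDING WITH AND WITHOUT VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirches, Lenders, and Manns bounded the integrated control deviation of two sum-up rounding rules for mixed-integer optimal control. We obtain both bounds from one elementary lemma. For $M\ge2$ modes, any time grid with largest interval length $\bar\Delta$, and any resolution of ties, the deviation is at most $(\frac12+\dots+\frac1M)\bar\Delta$ for the standard rule. For the rule that respects vanishing constraints it is at most $\frac12(M-1)\bar\Delta$, in place of their $(M+1)\bar\Delta$. Neither constant can be lowered. On equidistant grids both constants are known from the chairman assignment and carpool problems, and our contribution is the proof. It compares the largest sums of $k-1$, $k$, and $k+1$ deviations that occur over the whole horizon, and needs no induction over time. For globally Lipschitz dynamics with continuous objective and constraints, the existence of $\varepsilon$-feasible binary controls within $\varepsilon$ of a given feasible relaxed objective value follows.

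**Key words.** Mixed-Integer Optimal Control, Sum-Up Rounding, Vanishing Constraints, Carpool Problem

**AMS subject classifications.** 34H05, 49J45, 93C30, 68W27

## 1. Introduction.

Partial outer convexification and relaxation turn a mixed-integer optimal control problem with $M$ modes into the problem

$$
\text{(RC-VC)}\qquad\left\{\begin{array}{lll}
\min\limits_{x,\alpha} & \Phi(x(T)) &\\
\text{s.t.} & \dot x(t)=f_0(x(t))+F(x(t))\,\alpha(t) & \text{a.e. } t\in[0,T],\\
& x(0)=x^0, &\\
& 0\le d(x(t)) & \text{a.e. } t\in[0,T],\\
& 0\le C_i(x(t))\,\alpha_i(t) & \text{a.e. } t\in[0,T],\ 1\le i\le M,\\
& \alpha(t)\in\operatorname{conv}(\mathbb S^M) & \text{a.e. } t\in[0,T].
\end{array}\right.
$$

Here $\mathbb S^M$ is the set of unit vectors $\mathbf 1^1,\dots,\mathbf 1^M$ of $\mathbb R^M$. Sum-up rounding [12, 13] replaces a relaxed control $\alpha$ by an $\mathbb S^M$-valued step function $\omega$. The resulting state error is governed by the integrated deviation $\int_0^t(\alpha-\omega)$.

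Kirches, Lenders, and Manns [9] establish three principal results, each by its own method. Their Theorem 7.1 is a tight logarithmic bound on this deviation for the standard rule, proved by dynamic programming and a dual certificate for a linear program. Their Theorem 8.3 is a linear bound for a rule that respects the vanishing constraints $0\le C_i\alpha_i$, proved by four lemmas and a separate induction for each sign. Their Theorem 3.6 states that the integrality gap is zero up to arbitrarily small constraint violations, and rests on the Krein–Milman theorem. The linear bound was later made asymptotically tight in [11].

On equidistant grids, the two rules are the greedy algorithms for the chairman assignment problem [14] and the carpool problem [8]. Coppersmith et al. [6] determined the optimal constants $\sum_{m=2}^M 1/m$ and $(M-1)/2$ for these problems. Liu and Reis [10, §2] note that the first analysis extends to unequal steps. The harmonic bound also appears for cup games [7, 1], where it is proved by propagating bounds on the averages of the $k$ largest entries from step to step; see [4, App. C].

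Two recent proofs of linear bounds are closest to ours. Cembrano et al. [5, Lemma 1] obtain $(M-1)/2$ for unit steps. They sort the entries, add $k/2$ to the average of the $k$ largest, and derive a contradiction at the earliest time and smallest index where these numbers fail to be monotone. Bansal et al. [3, Lemmas 3.3 and 3.4] treat steps of variable length in which two modes have equal shares. They compare an extremal set with the sets that have one element more and one element fewer. They then run a backward induction over the first times at which prescribed quadratic thresholds are reached. We use the same comparison of sets. We have not examined the proofs in [6, 11], and we compare with [5] through the outline in its Section 3.

**Contributions.** We maximize over time *before* comparing sets of different sizes. This leaves one inequality between neighboring terms of a list of $M+1$ numbers, and summing it gives the bound. No invariant or threshold has to be guessed and verified, the entries are never sorted, and both signs are handled together.

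- *One lemma for both rules:* Section 3 derives the inequality, for arbitrary grids and ties.
- *Unconstrained rounding:* Section 4 proves [9, Thm. 7.1]. The telescoping sum here is the classical one for cup games.
- *Constrained rounding:* Section 5 proves [9, Thm. 8.3] with the optimal constant $(M-1)/2$.
- *Function space approximation:* Section 6 deduces [9, Thm. 3.6] under the Lipschitz assumption made there.

The only result used without proof is Grönwall's inequality, in Section 6.

**Notation.** Throughout, $M\ge2$; this is $|\Omega|$ in [9]. For $z\in\mathbb R^M$ and $S\subseteq\{1,\dots,M\}$ we write $z(S):=\sum_{i\in S}z_i$. Unless stated otherwise, $\|\cdot\|$ is the maximum norm or the matrix norm it induces. Inequalities between vectors hold componentwise.

## 2. The Two Rounding Rules.

Fix a grid $0=t_0<\dots<t_N=T$, and put $\mathcal T_j:=(t_{j-1},t_j)$, $\Delta_j:=t_j-t_{j-1}$, and $\bar\Delta:=\max_j\Delta_j$. Let $\alpha:[0,T]\to\operatorname{conv}(\mathbb S^M)$ be measurable.

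**Definition 2.1 (Sum-Up Rounding).** The *candidates* on interval $j$ are

$$
\begin{aligned}
&\text{(SUR-SOS)} && \mathcal K_j:=\{1,\dots,M\},\\
&\text{(SUR-SOS-VC)} && \mathcal K_j:=\Big\{i \;\Big|\; \int_{\mathcal T_j}\alpha_i\,\mathrm dt>0\Big\}.
\end{aligned}
$$

Starting from $\phi_0:=0\in\mathbb R^M$, set for $1\le j\le N$

$$
\gamma_j:=\phi_{j-1}+\int_{\mathcal T_j}\alpha\,\mathrm dt,\qquad
i^*(j)\in\operatorname*{argmax}_{i\in\mathcal K_j}\gamma_{j,i},\qquad
\phi_j:=\gamma_j-\Delta_j\mathbf 1^{i^*(j)},
$$

and let $\omega:=\mathbf 1^{i^*(j)}$ on $\mathcal T_j$. Any maximizer may be chosen.

These are the rules of [9, Defs. 5.1 and 5.4], except that we impose no condition on the grid. The *control deviation* $\phi_j=\int_0^{t_j}(\alpha-\omega)\,\mathrm dt$ has component sum zero. On each $\mathcal T_j$, every component of $\alpha-\omega$ has constant sign, so

$$
\max_{t\in[0,T]}\Big\|\int_0^t(\alpha-\omega)\,\mathrm ds\Big\|=\max_{0\le j\le N}\|\phi_j\|. \tag{2.1}
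$$

In the step from $\phi_{j-1}$ to $\phi_j$, only component $i^*(j)$ can fall, and only candidates can rise. Moreover, the choice of $i^*(j)$ gives

$$
\phi_{j,m}\le\gamma_{j,m}\le\gamma_{j,i^*(j)}\le\phi_{j,i^*(j)}+\bar\Delta\qquad\text{for all } m\in\mathcal K_j. \tag{2.2}
$$

## 3. Record Values of the Control Deviation.

**Definition 3.1 (Records).** For $0\le k\le M$, let

$$
P_k:=\max\{\phi_j(S)\mid 0\le j\le N,\ |S|=k\}.
$$

All records are nonnegative because $\phi_0=0$. Since every $\phi_j$ sums to zero, we have $P_0=P_M=0$ and

$$
-P_{M-1}\le\phi_{j,i}\le P_1\qquad\text{for all } j,i. \tag{3.1}
$$

It therefore suffices to bound $P_1$ and $P_{M-1}$.

**Lemma 3.2 (Neighboring Records).** *For $1\le k<M$,*

$$
P_{k+1}-P_k+\bar\Delta\ \ge\
\begin{cases}
P_k/k & \text{for (SUR-SOS)},\\
P_k-P_{k-1} & \text{for (SUR-SOS-VC)}.
\end{cases}
$$

*Proof.* If $P_k=0$, the claim follows from the nonnegativity of the records. Otherwise choose $S$ with $|S|=k$ and $\phi_j(S)=P_k$, where $j$ is as small as possible. Then $j\ge1$ and $\phi_j(S)>\phi_{j-1}(S)$. Hence some component $\ell\in S$ rose in step $j$. As the total is zero, some component $i\notin S$ fell, and necessarily $i=i^*(j)$. From (2.2) and $P_k+\phi_{j,i}=\phi_j(S\cup\{i\})\le P_{k+1}$ we get

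$$
\phi_{j,m}\le\phi_{j,i}+\bar\Delta\le P_{k+1}-P_k+\bar\Delta\qquad\text{for all } m\in\mathcal K_j.
$$

For (SUR-SOS), average this over $m\in S$. For (SUR-SOS-VC), take $m=\ell$, which is a candidate because it rose, and use $\phi_{j,\ell}=P_k-\phi_j(S\setminus\{\ell\})\ge P_k-P_{k-1}$. □

## 4. The Tight Bound Without a Control Constraint.

**Theorem 4.1 (Harmonic Bound for SUR-SOS).** *Let $\omega$ be obtained from $\alpha$ by* (SUR-SOS) *on any grid. Then, for all $t\in[0,T]$,*

$$
\Big\|\int_0^t(\alpha-\omega)\,\mathrm ds\Big\|\le c(M)\,\bar\Delta,\qquad c(M):=\sum_{m=2}^M\frac1m .
$$

*Proof.* Lemma 3.2 rearranges to

$$
\frac{P_k}{k}\le\frac{P_{k+1}}{k+1}+\frac{\bar\Delta}{k+1},\qquad 1\le k<M.
$$

Recall that $P_M=0$. Summing over $k$ gives $P_1\le c(M)\bar\Delta$, and the case $k=M-1$ gives $P_{M-1}\le\frac{M-1}{M}\bar\Delta\le c(M)\bar\Delta$. Now apply (3.1) and (2.1). □

The constant $c(M)$ is that of [9, Thm. 7.1], whose formula (7.1) is to be read with $N=|\Omega|$, as in [9, Rem. 7.2].

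For tightness we use the instance of [9, eq. (7.8)]. Here and in Proposition 5.2, ties may be resolved by any fixed rule that does not look at later intervals.

**Proposition 4.2 (Tightness).** *On the equidistant grid with $M-1$ intervals, there is an $\alpha$ for which* (SUR-SOS) *yields $\|\phi_{M-1}\|=c(M)\bar\Delta$.*

*Proof.* On $\mathcal T_j$, spread $\alpha$ evenly over the modes not selected so far. Put $s_j:=\bar\Delta\sum_{m=1}^j 1/(M+1-m)$. Suppose that distinct modes were selected on intervals $1,\dots,j-1$. Then $\gamma_{j,i}=s_j$ for each of the $M+1-j$ other modes, whereas the mode selected on interval $r<j$ has $\gamma_{j,i}=s_r-\bar\Delta<s_j$. So a new mode is selected again. The mode left over after $M-1$ intervals has deviation $s_{M-1}=c(M)\bar\Delta$. □

## 5. The Tight Bound With a Control Constraint.

**Theorem 5.1 (Linear Bound for SUR-SOS-VC).** *Let $\omega$ be obtained from $\alpha$ by* (SUR-SOS-VC) *on any grid. Then, for all $t\in[0,T]$,*

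$$
\Big\|\int_0^t(\alpha-\omega)\,\mathrm ds\Big\|\le\frac{M-1}{2}\,\bar\Delta .
$$

*Proof.* The increments $D_k:=P_k-P_{k-1}$, $1\le k\le M$, sum to zero, and Lemma 3.2 says that $D_{k+1}\ge D_k-\bar\Delta$. Hence

$$
D_1-(k-1)\bar\Delta\le D_k\le D_M+(M-k)\bar\Delta .
$$

Since $D_1=P_1$ and $D_M=-P_{M-1}$, averaging over $1\le k\le M$ gives

$$
P_1-\tfrac{M-1}{2}\bar\Delta\le0\le-P_{M-1}+\tfrac{M-1}{2}\bar\Delta .
$$

Now apply (3.1) and (2.1). □

The bound does not depend on $N$, so it also holds along infinite sequences of intervals of length at most $\bar\Delta$. It thus contains [9, Thm. 8.3], where the constant is $M+1$.

To show that $(M-1)/2$ is optimal, we combine two known devices: the equalizing step of [9, Alg. 8.1] and [5, Lemma 2], and the quadratic potential of Ajtai et al. [2].

**Proposition 5.2 (Tightness).** *For each $0<\theta<1$ there are an equidistant grid and an $\alpha$ for which* (SUR-SOS-VC) *yields $\|\phi_N\|>\theta\,\frac{M-1}{2}\bar\Delta$.*

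*Proof.* We append intervals of length $\bar\Delta=1$ and rescale time at the end. As long as two modes $p\ne q$ have current deviations whose difference $\delta:=\phi_{j,p}-\phi_{j,q}$ satisfies $|\delta|\le\theta$, append an interval on which

$$
\alpha=\tfrac{1-\delta}{2}\,\mathbf 1^p+\tfrac{1+\delta}{2}\,\mathbf 1^q .
$$

Its candidates are $p$ and $q$, and $\gamma_{j+1,p}=\gamma_{j+1,q}$. Whichever is selected, the two deviations keep their sum and now differ by exactly $1$. All other deviations are unchanged. Thus $\sum_i\phi_{j,i}^2$ grows by $(1-\delta^2)/2\ge(1-\theta^2)/2$.

This sum is bounded by Theorem 5.1, so the construction stops. At that point any two deviations differ by more than $\theta$. The largest and the smallest then differ by more than $\theta(M-1)$, so one of them exceeds $\theta(M-1)/2$ in absolute value. □

*Remark 5.3.* The bound on $\|\phi_j\|$ in Theorem 5.1 uses only three facts: $\phi_0=0$, each $\phi_j$ sums to zero, and a component that rises in a step ends at most $\bar\Delta$ above any component that falls in that step. The greedy method of [5] selects several modes per step and has these properties with $\bar\Delta=1$. The same proof therefore gives its bound $(M-1)/2$.

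## 6. The Integrality Gap in Function Space.

We finally pass from controls to states. The integration by parts follows [13] and [9, Thm. 3.2], and the treatment of the vanishing constraints follows [9, Lemma 5.3]; see also [11].

**Theorem 6.1 (Approximation by Binary Controls).** *Let $f_0$ and $F$ be globally Lipschitz continuous, and let $\Phi$, $d$, and $C_1,\dots,C_M$ be continuous. Let $(\bar x,\alpha)\in W^{1,\infty}\times L^\infty$ be feasible for* (RC-VC)*, and let $\varepsilon>0$. On every grid with $\bar\Delta$ small enough, the control $\omega$ produced by* (SUR-SOS-VC) *and the solution $x\in W^{1,\infty}$ of $\dot x=f_0(x)+F(x)\omega$, $x(0)=x^0$, satisfy*

$$
|\Phi(x(T))-\Phi(\bar x(T))|<\varepsilon .
$$

*Moreover, for a.e. $t$ and all $i$, every component of $d(x(t))$ and of $C_i(x(t))\,\omega_i(t)$ exceeds $-\varepsilon$.*

*Proof.* The function $G(t):=F(\bar x(t))$ is Lipschitz continuous. With $e(t):=\int_0^t(\alpha-\omega)\,\mathrm ds$, integration by parts and Theorem 5.1 give

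$$
\Big\|\int_0^tG\,(\alpha-\omega)\,\mathrm ds\Big\|=\Big\|G(t)e(t)-\int_0^t\dot G\,e\,\mathrm ds\Big\|\le K\bar\Delta,
$$

where $K:=\frac{M-1}{2}\big(\max_t\|G(t)\|+\int_0^T\|\dot G\|\,\mathrm ds\big)$ does not depend on the grid. Let $L$ be a common Lipschitz constant of the $M$ maps $y\mapsto f_0(y)+F(y)\mathbf 1^i$. Subtracting the two state equations yields

$$
\|\bar x(t)-x(t)\|\le K\bar\Delta+L\int_0^t\|\bar x-x\|\,\mathrm ds .
$$

By Grönwall's inequality, $\|\bar x(t)-x(t)\|\le K\bar\Delta\exp(LT)$. All trajectories thus remain in one compact set, on which $\Phi$, $d$, and the $C_i$ are uniformly continuous. This proves the claims on $\Phi$ and $d$ for small $\bar\Delta$.

Where $\omega_i=0$, the remaining claim is trivial. If $\omega_i=1$ on $\mathcal T_j$, then $\alpha_i>0$ on a subset of $\mathcal T_j$ of positive measure. Feasibility of $(\bar x,\alpha)$ therefore provides an $s\in\mathcal T_j$ with $C_i(\bar x(s))\ge0$. For all $t\in\mathcal T_j$,

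$$
\|x(t)-\bar x(s)\|\le\big(K\exp(LT)+\|\dot{\bar x}\|_{L^\infty}\big)\bar\Delta ,
$$

and uniform continuity of $C_i$ completes the proof. □

## 7. Summary.

Both error bounds for sum-up rounding follow from inspecting the step at which a sum of $k$ deviations first reaches its record. The selected mode lies outside the record set, and it ends at most $\bar\Delta$ below every candidate. If all modes of the set are candidates, averaging over them gives the harmonic bound. Under vanishing constraints at least one of them is still a candidate, and that one gives the linear bound.
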